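# Store the Answers or Retrain: Worst-Case Limits of Fine-Tuning Under Group Repartitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained with a group-wise $\ell_{p,1}$ penalty must be refitted when its groups change. Li [2026] proposed to fine-tune the old optimum instead of retraining. We determine how much any such method can gain in the worst case over smooth strongly convex losses with condition number $\kappa\ge16$, with no bound on third derivatives and with unpenalized features allowed. The method may inspect the whole loss in advance and keep any $S$ bits. Then $K$ of the $d$ features are moved, and it may query all derivatives of the loss at $T$ points.

Let $1<p<\infty$, $K\le d/48$ and $d\ge\mathrm{poly}(\kappa,T)$. We prove that a memory of $(cd^2/K)^Kd/\mathrm{poly}(\kappa,T)$ bits saves at most $O(\sqrt\kappa\log(K(T+\kappa)))$ queries over retraining. Up to a factor $C^K\mathrm{poly}(\kappa,T)$, this memory holds the table of all answers. For the group Lasso ($p=2$) and any smaller memory, the optimal error is
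$$\min\{1,\,(d/K)(d/S)^{1/(2K)}\}\cdot(1-\kappa^{-1/2})^T$$
up to a factor $\mathrm{poly}(\kappa,T,\log d)$. For arbitrary repartitioning, with $d/\log d\ge\mathrm{poly}(\kappa,T)$ and $S\le(cd/\log d)^d$, the first factor becomes $S^{-1/d}$.

## 1 Introduction

Group penalties select parameters in blocks [Yuan and Lin, 2006]. The blocks are a modeling choice, and they are often revised after training. Li [2026] studies this setting, decomposes a revision into primitives such as moving one feature, and carries the old optimum to the new one along a continuation path. The reported experiments show large speedups over retraining. No bound on the cost of the continuation is proved.

This raises the question of how far fine-tuning can be improved. A revision leaves the loss unchanged, so everything learned about it remains valid. Besides the old optimum, a method could keep the training trajectory, factorized Hessians, screening certificates, or the optima of many other partitions. Classical oracle lower bounds do not constrain such a method, because their hard functions hide a single vector, which it could simply store.

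We therefore allow unlimited work before the revision and charge only for the number of bits retained. Two strategies are always available: retain nothing and retrain, or retain the answer to every possible revision. We show that, in the worst case, little lies between them.

**Our Contributions.** We count derivative queries to a smooth strongly convex loss with condition number $\kappa\ge16$. The lower bounds require the dimension to exceed a polynomial in $\kappa$ and the number of queries.

First, for $1<p<\infty$ and $K\le d/48$ moves, we locate the memory at which fine-tuning begins to beat retraining (Corollary 3.6). For fixed $K$, $\kappa$ and a fixed small error, saving even one percent of the queries requires $\Theta(d^{2K+1})$ bits, and the same order suffices to save all of them. A single move thus already requires order $d^3$ bits, whereas a Hessian has $d^2$ entries.

Second, for $p=2$ we determine the tradeoff below the threshold up to polynomial factors in $\kappa$, $T$ and $\log d$, both for $K\le d/48$ and for arbitrary repartitioning (Theorems 3.5 and 4.2). The exponent of the memory and the linear rate are exact. Memory buys a better starting point and leaves the rate unchanged.

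Third, the proofs give packing and covering bounds for the set of optima reachable by repartitioning. We use the packing to build one convex loss in which each of many partitions selects its own independent hard problem.

**Related Works.** Oracle complexity goes back to Nemirovski and Yudin [1983]. Drori and Taylor [2022] proved that $1-\kappa^{-1/2}$ is the optimal rate of deterministic first-order methods, and Upadhyaya et al. [2026] attained it for composite problems. Arjevani and Shamir [2017] showed that Hessians do not improve the order of the deterministic complexity without further smoothness. These results do not allow stored information about the loss. The memory bounds of Marsden et al. [2022] restrict working memory during optimization, which is a different resource.

Several of our tools are borrowed. The chain in Lemma D.1 is the geometric chain of Drori and Taylor with slack added. Random hidden directions, local smoothing and the squashing of large queries follow Woodworth and Srebro [2016], Guzmán and Nemirovski [2015] and Carmon et al. [2020], respectively. Removing advice by solving many instances at once is a technique from cryptography; see Chung et al. [2020]. The new parts are the geometry of repartitioned optima, the embedding of many chains in one loss with no loss in the rate, and the resulting tradeoff.

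## 2 Preliminaries

**Notation.** We write $[d]=\{1,\dots,d\}$, $\|\cdot\|$ for the Euclidean or operator norm, and $\operatorname{prox}_h(y)=\arg\min_w\{\frac12\|w-y\|^2+h(w)\}$. Fix $1<p<\infty$, with dual exponent $p^*$. Positive constants $c\le1\le C$ depend only on $p$ and may change between occurrences.

**Setup.** As in Li [2026], a group structure $\mathcal G$ is a family of disjoint nonempty blocks of $[d]$. Features outside all blocks are unpenalized. A *move* sends one feature to another block, to a new singleton block, or to the unpenalized set. Let $\mathcal N_K(\mathcal G)$, for $1\le K\le d$, be the set of structures reachable in at most $K$ moves. Then $\mathcal N_d(\mathcal G)$ contains every structure.

### 2.1 Learning Objective & Fine-Tuning Model

For $\lambda>0$, let
$$w^\star_{\mathcal G}=\arg\min_w\ f(w)+\lambda\Omega_{\mathcal G}(w),\qquad \Omega_{\mathcal G}(w)=\sum_{b\in\mathcal G}|b|^{1/p^*}\|w_b\|_p .$$

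**Assumption 2.1 (Admissible Loss).** *The loss $f$ is $C^\infty$, and $I\preceq\nabla^2f\preceq\kappa I$ with $\kappa\ge16$. Moreover, $\|w^\star_{\mathcal G'}\|\le1$ for every $\mathcal G'\in\mathcal N_K(\mathcal G)$.*

An *$(S,T)$-scheme* knows $p,\kappa,K,\mathcal G,\lambda$ and has two stages, which share a random seed.

1. *Pre-training* sees all of $f$ and stores $S$ bits.
2. *Fine-tuning* receives these bits and a target $\mathcal G'\in\mathcal N_K(\mathcal G)$. It makes $T$ adaptive queries, each returning the value and all derivatives of $f$ at a point, and outputs $\hat w$. It is also given $w^\star_{\mathcal G}$ and the answer to a query there, free of charge.

Computation is unrestricted. The scheme has *error* $\varepsilon$ if $\|\hat w-w^\star_{\mathcal G'}\|\le\varepsilon$ with probability at least $2/3$ for every admissible $f$ and every target. Let $\mathcal E_K(S,T)$ be the supremum over $(\mathcal G,\lambda)$ of the infimum of achievable errors. An implementation of Li's algorithm that evaluates gradients and Hessians at $T$ points is a $(0,T)$-scheme.

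Throughout, set
$$\gamma=1-\kappa^{-1/2},\qquad n=T+\lceil\sqrt\kappa\,\rceil,\qquad \rho_K(S)=\min\Big\{1,\ \frac dK\Big(\frac dS\Big)^{1/(2K)}\Big\}.$$

**Lemma 2.2 (Retraining [Upadhyaya et al., 2026]).** *From any $w^0$, the method Prox-ITEM uses $T$ gradients of $f$ and returns a point within $\sqrt\kappa\,\gamma^T\|w^0-w^\star_{\mathcal G'}\|$ of $w^\star_{\mathcal G'}$.*

Their Theorem 2.1 gives the factor $(1+A_T/\kappa)^{-1/2}$, where $A_0=0$ and
$$A_{k+1}=\frac{(1+1/\kappa)A_k+2+2\sqrt{(1+A_k)(1+A_k/\kappa)}}{(1-1/\kappa)^2}.$$
The stated form follows from $A_1\ge\gamma^{-2}$ and $A_{k+1}\ge\gamma^{-2}A_k$. Retraining from zero therefore reaches error $\varepsilon<1$ in
$$T_{\rm re}(\varepsilon)=\big\lceil\ln(\sqrt\kappa/\varepsilon)/\ln(1/\gamma)\big\rceil$$
queries.

The other baseline is a table. A target is determined by a $K$-set containing the moved features and, for each member of that set, a representative of its new block or the label "unpenalized". Hence $|\mathcal N_K(\mathcal G)|\le\binom dK(d+1)^K\le(6d^2/K)^K$. Rounding every optimum to an $\varepsilon$-net of the unit ball gives
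$$\mathcal E_K(S,0)\le\varepsilon\quad\text{whenever}\quad S\ge(6d^2/K)^K\lceil d\log_2(3/\varepsilon)\rceil. \tag{1}$$
For $K=d$, the number of targets is the Bell number $B_{d+1}\le(Cd/\ln d)^d$ [Berend and Tassa, 2010].

## 3 Theory

We first construct many partitions with separated optima and then attach an independent hard problem to each. Proofs are in the appendix.

### 3.1 Partitions as Addresses

**Definition 3.1 (Address System).** *An $(N,\sigma,D)$-address system for $K$ moves consists of structures $\mathcal G_0$ and $\mathcal G_1,\dots,\mathcal G_N\in\mathcal N_K(\mathcal G_0)$, a vector $y$, a number $\nu>0$, and a set $Z$ of $D$ features. With $x(\mathcal G')=\operatorname{prox}_{\nu\Omega_{\mathcal G'}}(y)$, we require:*

1. *$y_Z=0$, and $Z$ is unpenalized in each of $\mathcal G_0,\dots,\mathcal G_N$;*
2. *$\|x(\mathcal G')\|\le1/4$ for all $\mathcal G'\in\mathcal N_K(\mathcal G_0)$;*
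3. *$\|x(\mathcal G_a)-x(\mathcal G_{a'})\|\ge\sigma$ for $0\le a<a'\le N$.*

The definition involves only least squares with an identity design. The features in $Z$ are reserved for the hard problems.

**Proposition 3.2 (Addresses from $K$ Moves).** *Let $K\le d/48$. For all integers $1\le\ell\le\sqrt K$ and $1\le h\le K$, there is an address system for $K$ moves with*
$$N\ge c^K(d\ell/K)^{2K-h+1},\qquad \sigma=\frac c\ell\sqrt{h/K},\qquad D\ge d/2 .$$

**Proposition 3.3 (Addresses from Arbitrary Repartitioning).** *Let $p=2$. For every integer $600\le\ell\le d/\ln d$, there is an address system for $d$ moves with $N\ge(\ell/600)^d$, $\sigma=1/(32\ell)$ and $D\ge d/\ln d$.*

With the largest $\ell$ and with $h=1$, these systems reach the total number of targets up to factors $C^K$ and $C^d$, respectively.

### 3.2 Address-Induced Hardness

**Theorem 3.4 (Embedding).** *Suppose an $(N,\sigma,D)$-address system for $K$ moves exists with $D\ge Cn^5\ln n$. If $S\le cND/n^5$, then*
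$$\mathcal E_K(S,T)\ge\frac{c\,\sigma\,\gamma^T}{\sqrt{1+T/\sqrt\kappa}} .$$

In the hard loss, the features outside $Z$ have large curvature, so the partition determines their optimal values. These values switch on one of $N$ ill-conditioned problems on $Z$. A query touches at most one problem, and the memory is too small to help with most of them.

### 3.3 The Memory–Query Tradeoff

**Theorem 3.5 (Lower Bounds).**

*(i) Let $K\le d/48$ and $d\ge Cn^5\ln n$. If $1\le S\le(cd^2/K)^Kd/n^5$, then*
$$\mathcal E_K(S,T)\ge\frac{c\,\rho_K(S)\,\gamma^T}{n^3\sqrt{\min\{K,\ln d\}}}.$$
*If $S\le(cd/K)^Kd/n^5$, then also $\mathcal E_K(S,T)\ge c\gamma^T/\sqrt{1+T/\sqrt\kappa}$.*

*(ii) Let $p=2$ and $d/\ln d\ge Cn^5\ln n$. If $1\le S\le(cd/\ln d)^d$, then*
$$\mathcal E_d(S,T)\ge\frac{c\,S^{-1/d}\,\gamma^T}{\sqrt{1+T/\sqrt\kappa}} .$$

The base $\gamma$ is exactly that of Lemma 2.2. This lets us compare with retraining additively.

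**Corollary 3.6 (Store or Retrain).** *Let $K\le d/48$, $d\ge Cn^5\ln n$ and $1\le S\le(cd^2/K)^Kd/n^5$. If $\mathcal E_K(S,T)\le\varepsilon<1$, then*
$$T\ge T_{\rm re}(\varepsilon)-C\sqrt\kappa\,\ln(Kn).$$
*In particular, fix $p,\kappa,K$ and $\phi\in(0,1)$, and then fix a sufficiently small $\varepsilon$. As $d\to\infty$, the least memory that achieves worst-case error $\varepsilon$ within $\phi\,T_{\rm re}(\varepsilon)$ queries is $\Theta(d^{2K+1})$. The implied constants depend on the fixed parameters.*

## 4 Algorithmic Solution

For $p=2$, a library of warm starts matches the lower bounds. Once the moved features and the receiving blocks are known, the optimum depends on only $2K$ real numbers, however large those blocks are. This gives the following bound.

**Proposition 4.1 (Covering the Optima).** *Let $p=2$, let $f$ be admissible, and let $0<\Delta\le1$. Every $\Delta$-separated subset of $\mathcal W=\{w^\star_{\mathcal G'}:\mathcal G'\in\mathcal N_K(\mathcal G)\}$ has at most $(3e\kappa d/(K\Delta))^{2K}$ elements.*

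A map from targets to library entries could be too large to store. Algorithm 1 instead selects an entry by its fixed-point residual. Write $\Phi(w)=w-\nabla f(w)/\kappa$.

> **Algorithm 1: Library Fine-Tuning**
>
> *Pre-training.* Choose a maximal $\Delta$-separated set $\mathcal P\subseteq\mathcal W$. For each $w\in\mathcal P$, store approximations $\tilde w$ of $w$ and $\tilde e$ of $\Phi(w)-\Phi(w^\star_{\mathcal G})$, each accurate to $\Delta$.
>
> *Fine-tuning.* Select the stored pair minimizing $\big\|\tilde w-\operatorname{prox}_{(\lambda/\kappa)\Omega_{\mathcal G'}}\big(\Phi(w^\star_{\mathcal G})+\tilde e\big)\big\|$. Run $T$ steps of Prox-ITEM from $\tilde w$.

**Theorem 4.2 (Upper Bounds).** *Let $p=2$. Retraining, or Algorithm 1 with a suitable $\Delta$, gives:*

*(i) $\mathcal E_K(S,T)\le C\kappa^{5/2}\rho_K(S)\,\gamma^T$ for $1\le S\le(d^2/K)^Kd$;*

*(ii) $\mathcal E_d(S,T)\le C\kappa^{3/2}S^{-1/d}\gamma^T$ for $1\le S\le d^d$.*

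In the ranges of Theorem 3.5, the upper and lower bounds differ by at most $C\kappa^{5/2}n^3\sqrt{\ln d}$. The upper bounds are deterministic and use only gradients.

## References

Y. Arjevani and O. Shamir. Oracle complexity of second-order methods for finite-sum problems. *ICML*, 2017.

D. Berend and T. Tassa. Improved bounds on Bell numbers and on moments of sums of random variables. *Probability and Mathematical Statistics*, 30, 2010.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

K.-M. Chung, S. Guo, Q. Liu, and L. Qian. Tight quantum time-space tradeoffs for function inversion. *FOCS*, 2020.

Y. Drori and A. Taylor. On the oracle complexity of smooth strongly convex minimization. *Journal of Complexity*, 68, 2022. arXiv:2101.09740.

C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31, 2015.

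D. Li. Efficient fine-tuning for structured sparsity under group repartitioning. *NeurIPS*, 2026.

A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, and A. Taylor. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929, 2026.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

M. Yuan and Y. Lin. Model selection and estimation in regression with grouped variables. *Journal of the Royal Statistical Society B*, 68, 2006.

# Appendix

Appendix A defines the hard loss, Appendix B discusses limitations, and Appendices C–F contain the proofs.

## A Formal Definitions

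**Cutoffs.** Fix a $C^\infty$ function $\chi_0:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/6]$ and to $0$ on $[1/3,\infty)$. In any dimension, put
$$\chi(x)=\chi_0(\|x\|),\qquad \psi(r)=\int_0^r\chi_0(t/6)\,dt,\qquad \omega(z)=\frac{\psi(\|z\|)}{\|z\|}\,z,\quad\omega(0)=0 .$$
The map $\omega$ is the identity on the unit ball, and $\|\omega(z)\|\le\min\{2,\|z\|\}$. Its symmetric Jacobian has eigenvalues $\psi'(r)$ and $\psi(r)/r$, where $r=\|z\|$. Both lie in $[0,1]$.

There is an absolute constant $C_0\ge1$ bounding $\|\nabla\chi\|$, $\|\nabla^2\chi\|$ and $\|\nabla^2\langle v,\omega\rangle\|$ for all unit vectors $v$. Indeed, $\nabla^2\chi$ has eigenvalues $\chi_0''$ and $\chi_0'/r$. The last Hessian has norm at most $3|\zeta'(r)|+r|\zeta''(r)|$, where $\zeta(r)=\psi(r)/r$, and this is bounded.

**Parameters.** Given an address system, set $m=\lfloor D/n\rfloor$ and
$$\delta=\frac{\sqrt\kappa}{8n},\quad \mu=1+\delta,\quad \tau=\sqrt{\frac{\kappa-\delta}{\mu}},\quad q=\gamma-\frac1{4n},$$
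$$\eta=\frac1{32n},\quad \Gamma=32C_0n=\frac{4C_0\sqrt\kappa}{\delta},\quad\theta=\frac{\eta}{3\Gamma}.$$
Let $s\in\mathbb R^n$ be the positive vector with $s_{j+1}=qs_j$ and $\|s\|=\sigma\sqrt\delta/(12C_0)$. We have $\delta\le1/8$, $q>1/2$, $\|s\|\le1/12$ and $\sqrt\kappa/(1+\delta)\le\tau\le\sqrt\kappa$.

**The loss.** Write $w=(x,z)$, where $z=(z_1,\dots,z_n)\in(\mathbb R^m)^n$ occupies $nm$ features of $Z$. Every penalty is nondecreasing in each $|w_j|$, so
$$|x(\mathcal G')_j|\le|y_j|\quad\text{for all }j. \tag{2}$$
Thus $y$ and all $x(\mathcal G')$ vanish on $Z$, and we regard them as $x$-vectors. Put $x^a=x(\mathcal G_a)$.

Let $V=(v_{a,j})_{a\in[N],j\in[n]}$ be vectors in $\{\pm m^{-1/2}\}^m$, and let $g$ be the function of Lemma D.1 below. Define
$$u^a_j(z)=\Gamma s_j\big\langle v_{a,j},\,\omega(z_j/(\Gamma s_j))\big\rangle,\qquad H_a(z)=\mu\,g(u^a(z)),$$
$$f_V(x,z)=\frac\kappa4\|x-y\|^2+\frac\mu2\|z\|^2+\sum_{a=1}^N\chi\Big(\frac{x-x^a}\sigma\Big)H_a(z). \tag{3}$$
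We take $\mathcal G=\mathcal G_0$ and $\lambda=\kappa\nu/2$.

A point has *address* $a\in[N]$ if $\|x-x^a\|\le\sigma/3$. These closed balls are disjoint. Near a point with address $a$, only the $a$-th summand in (3) can be nonzero. Near a point with no address, all summands vanish.

## B Limitations

The results concern worst-case query complexity, and they do not contradict the running times measured by Li [2026]. The hard losses are not generalized linear models, and they use a large unpenalized set. Their third derivatives are not bounded uniformly in $T$. For least squares, the Gram matrix and one vector determine every optimum, so the memory threshold is smaller. Algorithm 1 shows that the query bounds are attainable, but it is not computationally efficient. We have not optimized the polynomial factors in $n$ and $\kappa$.

## C Proofs of Propositions 3.2 and 3.3

### C.1 Addresses from $K$ Moves

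*Proof.* Put $\nu=1/(12\sqrt K)$ and $r=\lfloor d/(6\ell)\rfloor\ge d/(12\ell)$. Consider the intervals
$$I=[(7/4)^{1/p^*},2^{1/p^*}],\qquad I'=[(3/4)^{1/p^*},1].$$
Choose $\alpha_1,\dots,\alpha_\ell\in I$ with spacing $|I|/\ell$, and $\alpha'_1,\dots,\alpha'_\ell\in I'$ with spacing $|I'|/\ell$.

For each *level* $i\in[\ell]$, create $r$ *sources* with $y$-value $\nu\alpha_i$ and $r$ *hosts* with $y$-value $\nu\alpha'_i$. In $\mathcal G_0$, each host is a singleton block, and each source forms a block with one extra feature of $y$-value zero. The remaining features, at least $d/2$ of them, form $Z$.

**Norm bound.** The proximal map vanishes on a block $b$ exactly when $\sum_{j\in b}|y_j|^{p^*}\le\nu^{p^*}|b|$. Hence $x(\mathcal G_0)=0$. Any $K$ moves alter at most $2K$ blocks of $\mathcal G_0$, and each of these contains one nonzero entry of $y$. By (2), $\|x(\mathcal G')\|\le2\nu\sqrt{2K}\le1/4$.

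**Separation.** Given a matching of $K$ sources to $K$ hosts, move each matched source to its host. The resulting $x(\mathcal G')$ vanishes outside the matched pairs. On a pair with levels $(i,k)$, it equals $\nu P(\alpha_i,\alpha'_k)$, where $P$ is the proximal map of $2^{1/p^*}\|\cdot\|_p$ on $\mathbb R^2$.

On $I\times I'$ we have $\alpha^{p^*}+\alpha'^{p^*}\ge5/2>2$, so $P\ne0$. The equation
$$P+2^{1/p^*}\nabla\|P\|_p=(\alpha,\alpha')$$
then forces $P_1,P_2>0$. In the open positive quadrant, the Hessian of the $\ell_p$ norm is positive semidefinite with negative off-diagonal entries. So the Jacobian of $P$, which is the inverse of the identity plus $2^{1/p^*}$ times this Hessian, has positive off-diagonal entries. By compactness,
$$P_1,\ P_2,\ \partial P_1/\partial\alpha',\ \partial P_2/\partial\alpha\ \ge\ c\quad\text{on }I\times I'. \tag{4}$$

The *code* of a matching assigns to every source and host the level of its partner, or $0$ if it is unmatched. By (4), wherever two codes differ, the corresponding coordinates of the optima differ by at least $c\nu/\ell$. Codes at Hamming distance at least $h$ therefore give optima at distance at least $c\sqrt{h/K}/\ell$. This includes the zero code of $\mathcal G_0$, which has distance $2K$ from all the others.

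**Counting.** Fix nonnegative integers $K_{ik}\le2K/\ell^2$, for $i,k\in[\ell]$, with sum $K$. This is possible because $\ell^2\le K$. For each $i$, choose disjoint sets of $K_{i1},\dots,K_{i\ell}$ sources of level $i$. Since $\sum_kK_{ik}\le2K/\ell\le r/2$, the total number of choices is at least
$$\frac{(r/2)^K}{\prod_{i,k}K_{ik}!}\ge\Big(\frac{r\ell^2}{4K}\Big)^K\ge\Big(\frac{d\ell}{48K}\Big)^K .$$
Independently, for each $k$ choose disjoint sets of $K_{1k},\dots,K_{\ell k}$ hosts of level $k$. Match the two sets indexed by $(i,k)$ in any way. Different choices of sets give different codes, so there are at least $(d\ell/(48K))^{2K}$ codes.

A Hamming ball of radius $h-1$ contains at most
$$\sum_{i<h}\binom di\ell^i\le\sum_{i<h}\Big(\frac{d\ell}K\Big)^i\frac{K^i}{i!}\le e^K\Big(\frac{d\ell}K\Big)^{h-1}$$
codes. Greedy selection gives the claimed $N$. ∎

### C.2 Addresses from Arbitrary Repartitioning

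*Proof.* Put $r=\lfloor(d-d/\ln d)/\ell\rfloor-1$, $\nu=1/(16\sqrt d)$, and $\alpha_i=\frac14+\frac i{4\ell}$ for $i\in[\ell]$. Create $\ell r$ *ordinary* features with $y$-value $2\nu$. For each $i$, create one *anchor* with $y$-value $\nu\sqrt{(r+1)/\alpha_i^2-4r}$. The remaining features form $Z$. Then $D\ge d/\ln d$ and $\ell r\ge d-3d/\ln d$.

Consider the structures whose $i$-th block consists of anchor $i$ and $r$ ordinary features. On this block, $y$ has norm $\nu\sqrt{r+1}/\alpha_i$. Hence $\|y\|\le4\nu\sqrt d=1/4$, and (2) gives the norm condition.

Block soft-thresholding assigns the value $2\nu(1-\alpha_i)$ to the ordinary features of block $i$. Describe a structure by the vector in $[\ell]^{\ell r}$ of block labels of its ordinary features. Label vectors at Euclidean distance at least $\sqrt d$ give optima at distance at least $\nu\sqrt d/(2\ell)=1/(32\ell)$.

There are $(\ell r)!/(r!)^\ell\ge(\ell/e)^{\ell r}\ge(\ell/e^4)^d$ label vectors. A ball of radius $\sqrt d$ around one of them contains at most $e^d(\sum_{k\in\mathbb Z}e^{-k^2})^d\le(2e)^d$ integer points. Greedy selection leaves at least $(\ell/300)^d\ge(\ell/600)^d+1$ structures. Take one of them as $\mathcal G_0$. ∎

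## D Proof of Theorem 3.4

We use the notation of Appendix A.

### D.1 A Chain with Slack

**Lemma D.1.** *There is a convex $C^\infty$ function $g$ on $\mathbb R^n$ with $g(0)=0$ such that:*

*(a) $\nabla^2g\preceq(\tau^2-1)I$ and $|\partial_jg|\le\tau s_j$;*

*(b) $\nabla g(s)=-s$, and $g(u)\ge-\langle s,u\rangle-4\|s\|^2$ for all $u$;*

*(c) for each $i\in[n]$, on the open set $\{u:|u_j|<\eta s_j\text{ for all }j\ge i\}$, the function $g$ agrees with a function of $u_1,\dots,u_i$.*

*Proof.* Put $M=\tau^2-1\ge1$, $\beta=\tau/(\tau+1)+4\tau\eta\le2$, and $s_{n+1}=\xi_{n+1}=0$. For $j\in[n+1]$ and $\xi\in\mathbb R^n$, define
$$L_j(\xi)=-\sum_{l<j}\big(s_l\xi_l+\beta s_l^2\big)-\tau s_j\xi_j .$$
For $j\le n$,
$$L_{j+1}(\xi)-L_j(\xi)=(\tau-1)s_j\xi_j-\tau s_{j+1}\xi_{j+1}-\beta s_j^2. \tag{5}$$
Consider the Moreau envelopes
$$g_i(u)=\min_\xi\Big\{\max_{j\le i}L_j(\xi)+\frac M2\|u-\xi\|^2\Big\}.$$
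Each is convex with an $M$-Lipschitz gradient. The minimizer is $\xi=u-\nabla g_i(u)/M$, and $\nabla g_i(u)$ lies in the convex hull of $\nabla L_1,\dots,\nabla L_i$. In particular, $|\partial_jg_i|\le\tau s_j$. For $i\le n$, the function $g_i$ depends only on $u_1,\dots,u_i$.

Suppose $|u_j|\le2\eta s_j$ for all $j\ge i$, and let $\xi$ be the minimizer for $g_i(u)$. Then $\xi_i\le(2\eta+\tau/M)s_i$, and $\xi_j=u_j$ for $j>i$. For $j\ge i$, the difference (5) is at most
$$s_j^2\big[(\tau-1)(2\eta+\tau/M)+2\tau\eta-\beta\big]\le0 .$$
The later pieces do not raise the maximum at $\xi$, so $g_{n+1}(u)\le g_i(u)$. The reverse inequality always holds. Thus $g_{n+1}(u)=g_i(u)$.

Next let $q_0=1-1/\tau$. Since $q_0\ge\gamma-1/(8n)$ and $q_0+q\ge1$, we have $q_0^2-q^2\ge1/(8n)=4\eta$. At $\xi=(1+1/M)s=\tau^2s/M$, the difference (5) is at least
$$s_j^2\Big[\frac{\tau^2}M(\tau-1-\tau q^2)-\beta\Big]=s_j^2\Big[\frac{\tau^3}M(q_0^2-q^2)-4\tau\eta\Big]>0 .$$
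So $L_{n+1}$, whose gradient is $-s$, is the unique maximal piece near this $\xi$. For $u$ near $s$, the minimizer is therefore $u+s/M$, and $g_{n+1}$ is affine with gradient $-s$.

Finally, $g_{n+1}(0)\le\max_jL_j(0)=0$, and
$$g_{n+1}(u)\ge L_{n+1}(u)-\|s\|^2/(2M)\ge-\langle s,u\rangle-3\|s\|^2 .$$
Convolve $g_{n+1}$ with a $C^\infty$ probability density supported in a ball around $0$ of radius less than $\eta s_n$. Take the radius small enough that the gradient at $s$ is unchanged and all values change by at most $\|s\|^2/2$. This is possible because $g_{n+1}$ is affine near $s$ and globally Lipschitz. Subtracting the value at $0$ gives $g$. ∎

### D.2 Admissibility

**Lemma D.2.** *Every $f_V$ satisfies Assumption 2.1. Moreover, $w^\star_{\mathcal G_0}=(x^0,0)$, and for $a\in[N]$ we have $w^\star_{\mathcal G_a}=(x^a,z^a)$ with $z^a_j=s_jv_{a,j}$.*

*Proof.* **Curvature.** The Jacobian $J$ of $u^a$ has norm at most $1$, since its rows have disjoint supports and norm at most $1$. We have
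$$\nabla^2H_a=\mu J^\top\nabla^2g\,J+E,\qquad E=\mu\sum_j\partial_jg\,\nabla^2u^a_j .$$
The matrix $E$ is block diagonal, and $\|\nabla^2u_j^a\|\le C_0/(\Gamma s_j)$. Lemma D.1(a) and $|u_j^a|\le2\Gamma s_j$ give
$$\|E\|\le\frac{2\sqrt\kappa C_0}\Gamma=\frac\delta2,\qquad \|\nabla H_a\|\le2\sqrt\kappa\|s\|,\qquad |H_a|\le4\sqrt\kappa\,\Gamma\|s\|^2 .$$
At most one summand of (3) is locally nonzero. The blocks of $\nabla^2f_V$ therefore satisfy:

- the $xx$ block differs from $(\kappa/2)I$ by at most $C_0\sigma^{-2}|H_a|\le\kappa/9$;
- the $zz$ block has eigenvalues between $\mu-\delta/2=1+\delta/2$ and $\mu\tau^2+\delta/2=\kappa-\delta/2$;
- the $xz$ block has squared norm at most $C_0^2\sigma^{-2}\|\nabla H_a\|^2\le\kappa\delta/36$.

In both $\nabla^2f_V-I$ and $\kappa I-\nabla^2f_V$, the diagonal blocks are at least $(\kappa/4)I$ and $(\delta/2)I$. Since $\kappa\delta/36\le(\kappa/4)(\delta/2)$, both matrices are positive semidefinite.

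**Optima.** Near $(x^a,z^a)$, the $a$-th cutoff equals $1$ and $u^a_j(z)=\langle v_{a,j},z_j\rangle$. Thus $u^a(z^a)=s$, and Lemma D.1(b) gives
$$\nabla f_V(x^a,z^a)=\big(\tfrac\kappa2(x^a-y),\,0\big).$$
The penalty $\Omega_{\mathcal G_a}$ does not involve $z$, and $y-x^a\in\nu\,\partial\Omega_{\mathcal G_a}(x^a)$. Hence $(x^a,z^a)$ is optimal. The point $(x^0,0)$ has no address, and the same argument shows that it is optimal for $\mathcal G_0$.

**Norm bound.** Let $(x,z)$ be the optimum for any $\mathcal G'\in\mathcal N_K(\mathcal G_0)$. Write $R(x,z)$ for the sum of the last two terms of (3). By Lemma D.1(b) and $\|u^a(z)\|\le\|z\|$,
$$R(x,z)\ge\mu\big(\tfrac12\|z\|^2-\|s\|\|z\|-4\|s\|^2\big)\ge-6\|s\|^2 .$$
Replacing $z$ by $0$ makes $R$ vanish and cannot increase the penalty. Hence $R(x,z)\le0$, which forces $\|z\|\le4\|s\|$.

The vector $y-x(\mathcal G')$ is a subgradient of the seminorm $\nu\Omega_{\mathcal G'}$, so $\nu\Omega_{\mathcal G'}(x,z)\ge\langle y-x(\mathcal G'),x\rangle$. Comparing the objective with its value at the origin gives
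$$\frac\kappa4\big(\|x-x(\mathcal G')\|^2-\|x(\mathcal G')\|^2\big)\le6\|s\|^2 .$$
Thus $\|x\|\le1/2+2\|s\|$, and $\|(x,z)\|\le1/2+6\|s\|\le1$. ∎

### D.3 Information in a Query

Choose the vectors $v_{a,j}$ independently and uniformly. The free information at $w^\star_{\mathcal G_0}$ does not depend on $V$, because that point has no address.

Say that $(x,z)$ *hits* $v_{a,j}$ if $|\langle v_{a,j},z_j\rangle|>\theta\|z_j\|$, and *misses* it otherwise. By Hoeffding's inequality, a fixed point hits a given vector with probability at most
$$\pi_0=2e^{-m\theta^2/2}.$$

**Fact 1.** *If a query has address $a$ and misses $v_{a,j}$ for all $j\ge t$, where $t\le n$, then its answer is determined by $v_{a,1},\dots,v_{a,t}$.*

A miss gives $|u^a_j|\le2\theta\Gamma s_j<\eta s_j$. The strict inequality persists near the query, so Lemma D.1(c) applies on a neighborhood.

**Fact 2.** *A point that misses $v_{a,j}$ for all $j>T$ is at distance greater than $\varepsilon_0:=\|s\|\gamma^T/2$ from $w^\star_{\mathcal G_a}$.*

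A miss gives $\|z_j-s_jv_{a,j}\|^2\ge\|z_j\|^2-2\theta s_j\|z_j\|+s_j^2\ge(1-\theta^2)s_j^2$. Also,
$$\sum_{j>T}s_j^2\ge\|s\|^2q^{2T}\big(1-q^{2(n-T)}\big)\ge(1-e^{-2})\|s\|^2q^{2T},$$
and $q^T\ge\gamma^T(1-1/(3n))^T\ge\frac23\gamma^T$. The fact follows from $\frac49(1-\theta^2)(1-e^{-2})>\frac14$.

### D.4 Removing the Memory

Fix the random seed and an arbitrary string of $S$ bits, independently of $V$. If fine-tuning is undefined on some transcripts with this string, extend it arbitrarily. Run it on all targets $\mathcal G_1,\dots,\mathcal G_N$ in parallel, with one query per run in each round. Treat the output of run $a$ as a query in round $T+1$, and assign it address $a$. Run $a$ *succeeds* if its error is at most $\varepsilon_0$.

We expose $V$ gradually. Initially, all addresses are *closed*. In round $t=1,\dots,T+1$, process the $N$ queries in order.

1. If a query has a closed address $a$, test whether it hits $v_{a,j}$ for $j=t,\dots,n$, stopping at the first hit.
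2. If a hit occurs, or if this is the $4(T+1)$-th query with address $a$, declare $a$ *open* and expose all its vectors.

At the end of round $t$, expose $v_{a,t}$ for every $a$. By Fact 1, the exposed information determines every answer of the round. It therefore determines the queries of the next round.

By Fact 2, run $a$ fails if $a$ is still closed at the end. There are $N(T+1)$ queries, so at most $N/4$ addresses are opened by the counting rule. If at least half of the runs succeed, there must be at least $k=\lceil N/4\rceil$ hits.

Each step of the exposure asks about a single vector, and the question is determined by the earlier steps. The values of $V$ consistent with a history thus form a product set. Conditional on the history, a vector about to be tested is uniform among the sign vectors missed by its earlier tests. There are at most $4n$ such tests, so this set has probability at least $1-4n\pi_0$.

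We have $m\theta^2\ge c_0D/n^5$ for an absolute constant $c_0>0$. If $D\ge Cn^5\ln n$ with $C$ large, then
$$4n\pi_0\le\tfrac12,\qquad 8en^2\pi_0\le e^{-m\theta^2/4},\qquad m\theta^2\ge64 .$$
Each test therefore hits with conditional probability at most $2\pi_0$. There are at most $Nn^2$ tests. A union bound over the positions of $k$ hits gives
$$\Pr[\text{at least }N/2\text{ runs succeed}]\le\binom{Nn^2}k(2\pi_0)^k\le(8en^2\pi_0)^k\le e^{-Nm\theta^2/16}.$$

Now take a union bound over all $2^S$ strings, which covers the string that pre-training actually stores, and average over the seed. If $S\le c_0ND/(32n^5)$, then at least half of the runs succeed with probability at most
$$e^{-Nm\theta^2/32}\le e^{-2}<1/3 .$$
For a scheme with error $\varepsilon_0$, the expected fraction of successful runs would be at least $2/3$. At least half would then succeed with probability at least $1/3$, a contradiction.

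Hence $\mathcal E_K(S,T)\ge\varepsilon_0=\sigma\sqrt\delta\,\gamma^T/(24C_0)$. Since $n\le T+2\sqrt\kappa$, we have $\delta\ge1/(16(1+T/\sqrt\kappa))$, which proves the theorem. ∎

## E Proofs of Theorem 3.5 and Corollary 3.6

*Proof of Theorem 3.5.* (i) Take $h=\lceil K/\ln d\rceil$ in Proposition 3.2. Then $(d\ell/K)^{h-1}\le e^K$ and $h/K\ge1/\min\{K,\ln d\}$. So there is a constant $c_1>0$ such that Theorem 3.4 applies whenever $\ell\le\sqrt K$ and
$$S\le(c_1d\ell/K)^{2K}\,d/n^5. \tag{6}$$
Let $\ell$ be the least positive integer satisfying (6). If $c\le c_1^2/4$, the hypothesis on $S$ implies that $\lfloor\sqrt K\rfloor$ satisfies (6). Hence $\ell\le\sqrt K$. By minimality,
$$\ell\le1+\frac K{c_1d}\Big(\frac{Sn^5}d\Big)^{1/(2K)}\le\frac{Cn^{5/2}}{\rho_K(S)} .$$
Thus $\sigma\ge c\rho_K(S)/(n^{5/2}\sqrt{\min\{K,\ln d\}})$. Theorem 3.4 and $1+T/\sqrt\kappa\le n$ give the first claim. For the second, take $\ell=1$ and $h=K$, so that $N\ge(cd/K)^K$ and $\sigma=c$.

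(ii) Take $\ell=\lceil600S^{1/d}\rceil$ in Proposition 3.3. For $c\le1/601$, this is at most $d/\ln d$. Then $N\ge S$ and $\sigma\ge cS^{-1/d}$. The assumption on $d$ makes $D/n^5$ large enough for both hypotheses of Theorem 3.4. ∎

*Proof of Corollary 3.6.* The bound on $S$ gives $\rho_K(S)\ge K^{-1/2}$. Theorem 3.5(i) therefore gives $\varepsilon\ge c\gamma^T/(Kn^3)$. Using $\ln(1/\gamma)\ge\kappa^{-1/2}$ and $\sqrt\kappa\le n$, we obtain
$$T_{\rm re}(\varepsilon)\le T+1+\sqrt\kappa\,\ln(Kn^4/c),$$
which is the first claim.

For $T=\lfloor\phi T_{\rm re}(\varepsilon)\rfloor$, this inequality fails once $\varepsilon$ is small enough. With such an $\varepsilon$ fixed, $n$ is a constant. For all large $d$, the memory must then exceed $(cd^2/K)^Kd/n^5=\Omega(d^{2K+1})$. The matching upper bound is (1). ∎

## F Proofs of Proposition 4.1 and Theorem 4.2

Under Assumption 2.1, the map $\Phi$ is a contraction with factor $1-1/\kappa$.

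*Proof of Proposition 4.1.* For a target $\mathcal G'$, choose a $K$-set $J$ containing all moved features. Call the nonempty sets $b\setminus J$, for $b\in\mathcal G$, *remnants*. Each remnant lies in a block of $\mathcal G'$, and distinct remnants lie in distinct blocks.

Let $B$ be the family of remnants that share their block with a member of $J$. Then $|B|\le K$, and all other remnants are themselves blocks of $\mathcal G'$. The number of pairs $(J,B)$ is at most $\binom dK\sum_{i\le K}\binom di\le(ed/K)^{2K}$.

Fix $(J,B)$. Call the singletons of $J$ and the members of $B$ *atoms*. There are at most $2K$ atoms, and they are disjoint. For a nonnegative vector $r$ indexed by atoms, let $w(r)$ minimize
$$f(w)+\lambda\sum_{\text{remnants }b\notin B}\sqrt{|b|}\,\|w_b\|\quad\text{subject to}\quad\|w_A\|\le r_A\ \text{ for every atom }A .$$
The omitted part of $\Omega_{\mathcal G'}$ is a nondecreasing function of the atom norms. So for $r_A=\|(w^\star_{\mathcal G'})_A\|$, the point $w(r)$ is at least as good as $w^\star_{\mathcal G'}$ in the full objective. By uniqueness, $w(r)=w^\star_{\mathcal G'}$. This $r$ lies in the unit ball.

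We have $w(r)=\Pi_r(\Phi(w(r)))$, where $\Pi_r$ soft-thresholds the remnants outside $B$ and projects each atom onto its ball. The map $\Pi_r$ is nonexpansive, and $\|\Pi_r(w)-\Pi_{r'}(w)\|\le\|r-r'\|$. Therefore
$$\|w(r)-w(r')\|\le(1-1/\kappa)\|w(r)-w(r')\|+\|r-r'\|,$$
so $r\mapsto w(r)$ is $\kappa$-Lipschitz. A $\Delta$-separated set of optima with the same $(J,B)$ thus gives a $(\Delta/\kappa)$-separated subset of the unit ball in dimension at most $2K$. It has at most $(3\kappa/\Delta)^{2K}$ elements. Summing over $(J,B)$ completes the proof. ∎

*Proof of Theorem 4.2.* Let $\Delta\le1$. The vectors stored by Algorithm 1 approximate points in the ball of radius $2$, which has a $\Delta$-net of size at most $(5/\Delta)^d$. If $|\mathcal P|\le Q$ for all admissible losses, then $4Qd\log_2(5/\Delta)$ bits suffice. Shorter lists are padded by repetition.

For a target $\mathcal G'$, put $\operatorname{res}(w)=\|w-\operatorname{prox}_{(\lambda/\kappa)\Omega_{\mathcal G'}}(\Phi(w))\|$. By contraction,
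$$\|w-w^\star_{\mathcal G'}\|/\kappa\le\operatorname{res}(w)\le2\|w-w^\star_{\mathcal G'}\| .$$
Algorithm 1 computes each residual to within $2\Delta$ without making a query. By maximality, some $w\in\mathcal P$ is within $\Delta$ of $w^\star_{\mathcal G'}$, and its computed residual is at most $4\Delta$. The selected entry thus has true residual at most $6\Delta$, and its stored approximation is within $7\kappa\Delta$ of $w^\star_{\mathcal G'}$. By Lemma 2.2, the final error is at most
$$7\kappa^{3/2}\Delta\,\gamma^T. \tag{7}$$
If $\Delta>1$, retraining from zero attains (7) without memory.

(i) Take $\Delta=C_1\kappa\rho_K(S)$ with $C_1$ a large absolute constant. If $\Delta\le1$, then $\rho_K(S)<1$, and Proposition 4.1 allows $Q=(3e/C_1)^{2K}S/d$. The bound on $S$ gives $\Delta\ge K^{-1/2}$. The memory used is at most $4(3e/C_1)^{2K}S\log_2(5\sqrt K)\le S$.

(ii) Take $\Delta=C_1S^{-1/d}\ge1/d$. If $\Delta\le1$, we may take $Q=(3/\Delta)^d$, since $\mathcal W$ lies in the unit ball. The memory used is at most $4d(3/C_1)^dS\log_2(5d)\le S$.

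In both cases, (7) is the claimed bound. ∎
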